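# EXACT SECOND-ORDER CONE RELAXATIONS ON GENERALIZED WEIGHTED GRAPHS: A SHARP THRESHOLD AT CYCLE PHASE π/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a real or complex optimization problem whose objective and constraints depend on the squared magnitudes of the variables and, in a nondecreasing way, on weighted cross terms along the edges of a graph. This paper determines the weighted graphs for which some second-order cone programming (SOCP) relaxation is exact for all such problems. The relaxation may have any number of auxiliary variables, but it must not depend on the objective or constraint functions. The decisive condition is that every product of negated weights around a cycle has a nonnegative real part. This holds if and only if the semidefinite relaxation is equivalent to an SOCP relaxation. An exact SOCP relaxation exists if and only if, in addition, every weight set is sign definite and no cycle has two edges that each carry a pair of opposite weights. The relaxation is explicit. It has polynomial size if the cycle phases stay a fixed margin below π/2 in absolute value, or if all weights are real or imaginary. The impossibility results follow from an edge-deletion principle. On every graph, this principle also identifies the limit of all SOCP relaxations that are invariant under rescaling of the variables.

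**Key words.** second-order cone programming, semidefinite programming, extended formulation, graph theory, complex optimization, optimal power flow

**AMS subject classifications.** 90C22, 90C25, 90C26, 90C35, 14P10

## 1. Introduction

Semidefinite programming (SDP) is the standard tool for convexifying problems that are quadratic in their variables. Its matrix constraint is expensive, so large problems are often relaxed to a second-order cone program (SOCP) instead. The ordinary SOCP relaxation examines one edge of the underlying graph at a time and ignores cycles. Much work, particularly on power networks, has aimed to recover the strength of the SDP by adding variables and small cones [10, 13]. It is natural to ask how far this can go.

Sojoudi and Lavaei [17] described the structure of a problem by a *generalized weighted graph* and gave sufficient conditions on this graph for several relaxations to be exact. One of their constructions is the starting point of the present work. On an odd cycle with one imaginary weight per edge, the ordinary SOCP relaxation fails, yet an *expanded* SOCP with auxiliary variables is exact. Second-order cones can therefore capture some cycles.

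This paper determines which cycles they can capture, for all graphs and all real or complex weights. We construct an SOCP that handles every cycle whose phase is at most π/2 in absolute value, however the cycles overlap. We also prove that a single cycle with a larger phase defeats every SOCP relaxation that depends only on the weighted graph, regardless of its size. The odd cycles of [17] have phase ±π/2, so they lie exactly on the threshold.

The next section states the problem and reviews earlier work. The results are summarized in Section 2.4.

## 2. Problem Statement and Contributions

### 2.1. Notations

**Notation 1.** The imaginary unit is $\mathrm i$, and $(\cdot)^H$ is the conjugate transpose. The phase $\measuredangle c$ is taken in $(-\pi,\pi]$. The principal submatrix of $X$ with indices $i,j$ is $X\{(i,j)\}$. The symbol $\mathcal D$ stands for $\mathbb R$ or $\mathbb C$.

**Notation 2.** $\mathcal G$ is a simple graph with vertices $1,\dots,n$ and $\tau$ edges. Its cycles are simple and have at least three edges. Each edge $(i,j)$ carries a nonempty set of at most $k$ weights $c_{ij}^t\in\mathcal D$, and $c_{ji}^t=(c_{ij}^t)^H$. Zero weights play no role, and positive factors can be absorbed into the functions of (2.1) below. We therefore assume that all weights have modulus 1.

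**Definition 1.** A *link* is an edge together with one of its weights, and an *arc* is an oriented link. An arc $e$ from $i$ to $j$ has weight $c_e=c_{ij}^t$. Its *phase* $\varphi_e$ is defined modulo $2\pi$ by $c_e=-\exp(\mathrm i\varphi_e)$.

**Definition 2.** A *circuit* $\mathcal O$ is a directed cycle of $\mathcal G$ with one arc chosen on each edge. Its *gain* is
$$\Pi(\mathcal O)=(-1)^{|\mathcal O|}\prod_{e\in\mathcal O}c_e=\exp\Big(\mathrm i\sum_{e\in\mathcal O}\varphi_e\Big),$$
and its *phase* is $\measuredangle\Pi(\mathcal O)$.

**Definition 3.** A weight set is *sign definite with respect to* $\mathcal D$ if there is a nonzero $\xi\in\mathcal D$ with $\mathrm{Re}\{c\xi\}\le0$ for every $c$ in the set. This agrees with the notion in [17]. An edge is *two-sided* if its weight set contains a pair $c,-c$.

### 2.2. Problem Statement

For a Hermitian matrix $X$, let $l(X)=(\mathbf y,\mathbf z)$, where
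$$y_i=X_{ii},\qquad z_e=\mathrm{Re}\{c_eX_{ij}\}\quad\text{for an arc } e \text{ from } i \text{ to } j.$$
The two arcs of a link give the same value, so $\mathbf z$ has one entry per link. As in [17], we study the problem
$$\min_{\mathbf x\in\mathcal D^n}\ f_0(\mathbf y,\mathbf z)\quad\text{s.t.}\quad f_j(\mathbf y,\mathbf z)\le0\ \ (j=1,\dots,m),\qquad(\mathbf y,\mathbf z)=l(\mathbf x\mathbf x^H).\tag{2.1}$$
The functions $f_0,\dots,f_m$ are called *admissible* if they are nondecreasing in every entry of $\mathbf z$. Optimal values are infima, and equal $+\infty$ for infeasible problems.

**Definition 4.** A *relaxation* is a set $\mathcal K$ that contains $l(\mathbf x\mathbf x^H)$ for every $\mathbf x\in\mathcal D^n$. It is used by replacing the last constraint of (2.1) with $(\mathbf y,\mathbf z)\in\mathcal K$. It has *block size* $d$ if
$$\mathcal K=\{\rho(\mathbf w)\mid L_1(\mathbf w)\succeq0,\dots,L_N(\mathbf w)\succeq0\},\tag{2.2}$$
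where $\rho,L_1,\dots,L_N$ are affine and each $L_\nu(\mathbf w)$ is real symmetric of order at most $d$. Both $N$ and the dimension of $\mathbf w$ are arbitrary finite numbers. An *SOCP relaxation* is a relaxation with block size 2.

Second-order cones of every dimension can be represented with $2\times2$ blocks [4], so they are all covered. The two standard relaxations are as follows.

**SDP relaxation:** the set of all $l(X)$ with $X\succeq0$.

**Ordinary SOCP relaxation:** the set of all $l(X)$ with
$$X_{ii}\ge0\quad\forall i,\qquad X\{(i,j)\}\succeq0\quad\forall(i,j)\in\mathcal G.\tag{2.3}$$

If the weights are real, then $l(X)=l(\mathrm{Re}\{X\})$. Hence $X$ may be taken Hermitian for both choices of $\mathcal D$.

**Definition 5.** A relaxation is *exact on* $\mathcal G$ if it gives the optimal value of (2.1) for all admissible functions. Two relaxations are *equivalent* if their optimal values agree for all admissible functions.

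Let $\mathcal K^\uparrow$ be the set obtained from $\mathcal K$ by allowing the entries of $\mathbf z$ to increase. Define
$$\mathcal P=\{l(\mathbf x\mathbf x^H)\mid\mathbf x\in\mathcal D^n\}^\uparrow,\qquad\mathcal P_{\rm SDP}=\{l(X)\mid X\succeq0\}^\uparrow.$$
The cone $\mathcal P_{\rm SDP}$ is the convex hull of $\mathcal P$. It is closed, because the diagonal of a positive semidefinite matrix bounds its other entries.

**Lemma 1.** *A relaxation $\mathcal K$ is exact on $\mathcal G$ if and only if $\mathcal K^\uparrow=\mathcal P$. It is equivalent to the SDP relaxation if and only if $\mathcal K^\uparrow=\mathcal P_{\rm SDP}$.*

*Proof:* For admissible functions, passing from any set $\mathcal K$ to $\mathcal K^\uparrow$ preserves the optimal value. Conversely, the admissible constraints $\mathbf y=\mathbf y^0$, $\mathbf z\le\mathbf z^0$ are feasible over $\mathcal K$ precisely when $(\mathbf y^0,\mathbf z^0)\in\mathcal K^\uparrow$. ■

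**Remark 1.** Like the relaxations of [17], those of Definition 4 are valid for all $\mathbf x$ and do not depend on the functions $f_j$. The impossibility results below do not cover formulations that exploit known bounds on the magnitudes $|x_i|$.

### 2.3. Related Work

Kim and Kojima [12] proved exactness for real quadratic programs with nonpositive off-diagonal coefficients, and Bose et al. [8] treated complex problems on trees. Theorem 2 of [17] shows that for $\mathcal D=\mathbb R$, the ordinary SOCP relaxation is exact on $\mathcal G$ if all weight sets are sign definite and all gains equal 1. That paper also treats several families of complex graphs. Later sufficient conditions appear in [2, 14], and [15] surveys those for power networks. Each of these results concerns a prescribed relaxation.

A second line of work considers arbitrary representations. Fawzi [9] proved that the $3\times3$ semidefinite cone has no SOCP representation, while noting that some of its slices have one. Averkov [1] extended the impossibility to larger blocks. Song and Parrilo [18] bounded from below the number of small blocks needed to approximate the semidefinite cone. Scheiderer [16] and Bodirsky, Kummer and Thom [7] studied block size through real closed fields. Lemma 2 below is an adaptation of their methods. These works do not determine which generalized weighted graphs admit an SOCP.

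Our construction uses two classical ideas. Arccosine inequalities along cycles come from semidefinite matrix completion [3, 19]. Enforcing many cycle inequalities through shortest-path variables is familiar from linear extended formulations [20].

### 2.4. Contributions

The results are stated in terms of three conditions:

- **(C1)** Every weight set is sign definite with respect to $\mathcal D$.
- **(C2)** $\mathrm{Re}\{\Pi(\mathcal O)\}\ge0$ for every circuit $\mathcal O$.
- **(C3)** No cycle contains two two-sided edges.

Section 3 proves the edge-deletion principle and uses it to find the limit of scale-invariant SOCP relaxations on an arbitrary graph. Section 4 constructs the *layered SOCP relaxation*. Section 5 contains the main theorems, which hold in both the real and complex cases:

- Some SOCP relaxation is equivalent to the SDP relaxation if and only if (C2) holds (Theorem 4).
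- Some SOCP relaxation is exact on $\mathcal G$ if and only if (C1), (C2) and (C3) hold (Theorem 5).

The required SOCP is always finite. It has $O(n^2(n+k\tau)/\eta)$ variables and constraints if every circuit phase is at most $\pi/2-\eta$ in absolute value. This count is $O(n(n+k\tau))$ if all weights are real or imaginary.

Section 6 applies the theorems to power networks. Section 7 gives examples, one of which corrects an assertion of [17] about even cycles.

## 3. Limits of Relaxations with Small Blocks

### 3.1. The Edge-Deletion Principle

For a vector $\mathbf r>0$ and a point $\mathbf p=(\mathbf y,\mathbf z)$, let $\mathbf r\cdot\mathbf p$ be the point with entries $r_i^2y_i$ and $r_ir_jz_e$. This is the effect of replacing each $x_i$ with $r_ix_i$. We consider linear functions $g$ whose rescalings are all nonnegative on a relaxation:
$$g(\mathbf r\cdot\mathbf p)\ge0\qquad\forall\,\mathbf p\in\mathcal K,\ \mathbf r>0.\tag{3.1}$$

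**Lemma 2.** *Let $\mathcal K$ be a relaxation with block size $d$, let $g$ satisfy (3.1), and let $\mathbf x\in\mathcal D^n$. On the set $\mathbf u>0$, the quadratic form $Q(\mathbf u)=g(\mathbf u\cdot l(\mathbf x\mathbf x^H))$ is a finite sum of squares $\psi(\mathbf u)^2$, where each $\psi$ is a real combination of at most $d$ monomials $\mathbf u^\alpha$ with $\alpha\in\mathbb Q^n$.*

*Proof:* See the appendix. ■

Given a set $\mathcal E$ of edges and a number $\lambda$, let $X(\mathbf x,\mathcal E,\lambda)$ be the Hermitian matrix with diagonal entries $|x_i|^2$, entries $\lambda x_ix_j^H$ on the edges of $\mathcal E$, and zeros elsewhere.

**Theorem 1.** *Let $\mathcal K$ be a relaxation with block size $d\ge2$, and let $g$ satisfy (3.1). Then*
$$g\Big(l\big(X(\mathbf x,\mathcal E,\tfrac1{d-1})\big)\Big)\ge0$$
*for every $\mathbf x\in\mathcal D^n$ and every set $\mathcal E$ of edges.*

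*Proof:* Put $\lambda=1/(d-1)$ and write the form of Lemma 2 as
$$Q(\mathbf u)=\sum_ia_iu_i^2+\sum_{(i,j)\in\mathcal G}b_{ij}u_iu_j.$$
The claim is that $\sum_ia_i+\lambda\sum_{(i,j)\in\mathcal E}b_{ij}\ge0$.

Each $\psi$ in the decomposition satisfies $\psi^2\le Q$. Its exponents are therefore nonnegative. Otherwise, some $u_i$ would have a negative lowest power. Fixing the other variables so that the coefficient of this power is nonzero, and letting $u_i\to0$, would make $\psi$ unbounded. Letting $\mathbf u\to0$ then shows that $\psi$ has no constant term.

Distinct monomials are linearly independent. We may thus define a linear functional $\Lambda$ by
$$\Lambda(\mathbf u^\alpha)=\begin{cases}1&\text{if the support of }\alpha\text{ is a single vertex},\\ \lambda&\text{if the support of }\alpha\text{ is an edge of }\mathcal E,\\0&\text{otherwise}.\end{cases}$$
The claim reads $\Lambda(Q)\ge0$, so it suffices to prove $\Lambda(\psi^2)\ge0$.

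The support of a product of monomials of $\psi$ is the union of their supports. Hence a monomial whose support is neither a vertex nor an edge of $\mathcal E$ contributes nothing to $\Lambda(\psi^2)$. Let $\gamma_i$ and $\gamma_{ij}$ be the sums of the coefficients of the monomials with supports $\{i\}$ and $\{i,j\}$, respectively. At most $d$ of these numbers are nonzero, and
$$\Lambda(\psi^2)=\sum_i\gamma_i^2+\lambda\sum_{(i,j)\in\mathcal E}\Big[(\gamma_i+\gamma_j+\gamma_{ij})^2-\gamma_i^2-\gamma_j^2\Big].$$
A bracket vanishes unless $\gamma_{ij}\ne0$ or $\gamma_i\gamma_j\ne0$. A vertex $i$ with $\gamma_i\ne0$ lies on at most $d-1$ such edges. Therefore
$$\Lambda(\psi^2)\ge\big(1-\lambda(d-1)\big)\sum_i\gamma_i^2=0.\qquad■$$

For $d=2$, the matrix in Theorem 1 is $\mathbf x\mathbf x^H$ with some off-diagonal entries deleted. Such a matrix need not be positive semidefinite. Nevertheless, no SOCP relaxation can enforce all rescalings of an inequality that cuts it off.

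### 3.2. The Strongest Scale-Invariant Relaxations

Call $\mathcal K$ *scale invariant* if $\mathbf r\cdot\mathcal K=\mathcal K$ for all $\mathbf r>0$. This means that the relaxation does not depend on the units of the variables. Define
$$\mathcal T=\Big(\mathrm{conv}\big\{l(X(\mathbf x,\mathcal E,1))\mid\mathbf x\in\mathcal D^n,\ \mathcal E\text{ a set of edges}\big\}\Big)^\uparrow.$$
This is a closed convex cone, since the points $l(X(\mathbf x,\mathcal E,1))$ with $\sum_iy_i=1$ form a compact set.

**Theorem 2.** *The following statements hold for every generalized weighted graph:*

*i) If $\mathcal K$ is a scale-invariant SOCP relaxation, then the closure of $\mathcal K^\uparrow$ contains $\mathcal T$.*

*ii) If $\mathcal D=\mathbb R$, then $\mathcal T$ is a scale-invariant SOCP relaxation.*

*iii) If $\mathcal D=\mathbb C$, then $\mathcal T$ is the intersection of a sequence of scale-invariant SOCP relaxations.*

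*Proof of Part (i):* The closure of $\mathcal K^\uparrow$ is a closed convex cone. A linear function that is nonnegative on it satisfies (3.1) and is nondecreasing in $\mathbf z$. By Theorem 1, this function is nonnegative on $\mathcal T$. The separation theorem gives the inclusion.

*Proof of Parts (ii) and (iii):* Let $\mathcal D=\mathbb C$ and $q\ge5$. For each of the $q^n$ vectors $\theta$ of multiples of $2\pi/q$ in $[0,2\pi)$, define a cone $\mathcal K_\theta$. It consists of the points $l(X)$ such that (2.3) holds and, on each edge, $X_{ij}$ lies in the closed sector of half-angle $2\pi/q$ around the direction $\theta_i-\theta_j$.

The cone $\mathcal T_q=(\sum_\theta\mathcal K_\theta)^\uparrow$ is scale invariant and has block size 2. Rounding the phases of $\mathbf x$ shows that it contains $\mathcal T$.

Given $X$ as in the definition of $\mathcal K_\theta$, rotate each edge entry onto the center of its sector. This changes $X_{ij}$ by at most $(\pi/q)(X_{ii}+X_{jj})$. The new entries are $t_{ij}x_ix_j^H$, where $t_{ij}\in[0,1]$ and $x_i=\sqrt{X_{ii}}\exp(\mathrm i\theta_i)$. The new point therefore belongs to $\mathcal T$. Summing over $\theta$, every point of $\mathcal T_q$ can be moved into $\mathcal T$ by changing each $z_e$ by at most $(\pi/q)(y_i+y_j)$. Hence $\bigcap_q\mathcal T_q=\mathcal T$.

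For $\mathcal D=\mathbb R$, use $\theta\in\{0,\pi\}^n$ and sectors of half-angle zero. No rotation is needed, and the resulting cone equals $\mathcal T$. ■

Theorem 1 also limits relaxations with larger blocks. Let $\mathcal G$ be complete with all weights equal to 1, and let $\mathcal D=\mathbb R$. A relaxation is then a set of symmetric matrices. Say that it has *accuracy* $\gamma>0$ if each of its matrices becomes positive semidefinite when the off-diagonal entries are multiplied by $\gamma$.

Constraining all $d\times d$ principal submatrices gives accuracy $(d-1)/(n-1)$. This follows from the standard device of averaging those submatrices; see [5] for a study of this relaxation.

**Corollary 1.** *For $2\le d\le n$, every relaxation with block size $d$ and accuracy $\gamma$ satisfies*
$$\gamma\le\frac{d-1}{\sqrt{\lfloor n^2/4\rfloor}}<2\cdot\frac{d-1}{n-1}.$$

*Proof:* The function $g(X)=\sum_iX_{ii}+2\gamma\sum_{i<j}X_{ij}$ satisfies (3.1). Split the vertices into parts of sizes $a=\lfloor n/2\rfloor$ and $b=\lceil n/2\rceil$. Put $x_i=1/\sqrt a$ on the first part and $x_i=-1/\sqrt b$ on the second, and let $\mathcal E$ be the set of edges between the parts. Theorem 1 gives $2-2\gamma\sqrt{ab}/(d-1)\ge0$. ■

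In this measure, no number of auxiliary variables improves on principal submatrices by a factor of two. The case $n=3$, $d=2$ gives $\gamma\le1/\sqrt2$, which is a quantitative form of the theorem of [9].

## 4. The Layered SOCP Relaxation

For $0\le U\le Y$ and $0\le U'\le Y'$, define
$$\Gamma(U,Y;U',Y')=\sqrt{UU'}+\sqrt{(Y-U)(Y'-U')}.$$
The inequality $t\le\Gamma(U,Y;U',Y')$, together with these bounds, holds precisely when there exist $t_1,t_2$ with
$$t\le t_1+t_2,\qquad\begin{bmatrix}U&t_1\\t_1&U'\end{bmatrix}\succeq0,\qquad\begin{bmatrix}Y-U&t_2\\t_2&Y'-U'\end{bmatrix}\succeq0.$$
For all real $a,a'$, we have
$$\Gamma(Y\cos^2a,Y;Y'\cos^2a',Y')\ge\sqrt{YY'}\cos(a-a'),\tag{4.1}$$
with equality if $a,a'\in[0,\pi/2]$.

The expanded SOCP of [17] splits $|x_i|^2$ into the squares of the real and imaginary parts of $x_i$, after fixing the phase of one vertex. We perform this split in many rotated coordinate systems and let each arc lead from one system to another.

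Choose a set $\mathcal S$ of vertices that meets every cycle, and a finite set $\Theta\subset\mathbb R/2\pi\mathbb Z$ that contains 0. For an arc $e$ and $h\in\Theta$, let $\delta_{e,h}\ge0$ be the smallest number such that
$$h^e:=h+\varphi_e+\delta_{e,h}\in\Theta.$$

**Layered SOCP relaxation:** This is the set of all $(\mathbf y,\mathbf z)=l(X)$ such that (2.3) holds and there exist numbers $U^s_{i,h}$ and $V^s_{e,h}$ with
$$U^s_{s,h}=y_s\cos^2h,\tag{4.2a}$$
$$-z_e\le\Gamma\big(U^s_{i,h},y_i;\,V^s_{e,h},y_j\big),\tag{4.2b}$$
$$y_j\cos\delta_{e,h}\le\Gamma\big(V^s_{e,h},y_j;\,U^s_{j,h^e},y_j\big)\tag{4.2c}$$
for every $s\in\mathcal S$, every $h\in\Theta$ and every arc $e$ from $i$ to $j$.

This system has $O(n(n+k\tau)|\Theta|)$ variables and constraints. For a point of the ordinary SOCP relaxation and an arc with $y_iy_j>0$, define
$$\beta_e=\arccos\frac{-z_e}{\sqrt{y_iy_j}}\in[0,\pi].$$
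The purpose of (4.2) is to enforce the *cycle inequalities*
$$\sum_{e\in\mathcal O}\beta_e\ge|\measuredangle\Pi(\mathcal O)|\quad\text{for every circuit }\mathcal O\text{ whose vertices all have }y_i>0.\tag{4.3}$$

**Theorem 3.** *The layered construction is an SOCP relaxation for every choice of $\Theta$. If (C2) holds, all of its points satisfy (4.3) in each of the following cases:*

*i) $\Theta$ contains every sum of phases of consecutive arcs of a circuit.*

*ii) All phases $\varphi_e$ are multiples of $2\pi/q$, and $\Theta$ consists of these $q$ multiples.*

*iii) All circuits satisfy $|\measuredangle\Pi(\mathcal O)|\le\pi/2-\eta$ for some $\eta\in(0,\pi/2]$, and $\Theta$ consists of the multiples of $2\pi/q$ with $q=\lceil2\pi n/\eta\rceil$.*

*Proof:* Given $x_i=|x_i|\exp(\mathrm i\theta_i)$, set $X=\mathbf x\mathbf x^H$ and
$$U^s_{i,h}=y_i\cos^2(h+\theta_s-\theta_i),\qquad V^s_{e,h}=y_j\cos^2(h+\varphi_e+\theta_s-\theta_j).$$
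Since $-z_e=\sqrt{y_iy_j}\cos(\varphi_e+\theta_i-\theta_j)$, the constraints (4.2) follow from (4.1). This proves the first assertion.

Now take a feasible point and a circuit $\mathcal O$ on which $\mathbf y$ is positive. After reversing $\mathcal O$ if necessary, its phase $\alpha$ lies in $[0,\pi/2]$. Start at a vertex $s\in\mathcal S$ of $\mathcal O$ with $h=0$. Traverse $\mathcal O$, replacing $h$ with $h^e$ at each arc $e$.

Let $\delta$ be the sum of the numbers $\delta_{e,h}$ met along the way. The traversal ends at $s$ with $h=\alpha+\delta$ modulo $2\pi$. In cases (i) and (ii) we have $\delta=0$, and in case (iii) we have $\delta\le2\pi n/q\le\eta$. Thus $\alpha+\delta\le\pi/2$ in every case.

Write each variable met in the traversal as $y_v\cos^2a$, where $v$ is its vertex and $a\in[0,\pi/2]$. By (4.2a), the first angle $a$ is $0$ and the last is $\alpha+\delta$. By the equality case of (4.1), the angle changes by at most $\beta_e$ across (4.2b) and by at most $\delta_{e,h}$ across (4.2c). Hence
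$$\alpha+\delta\le\sum_{e\in\mathcal O}\beta_e+\delta,$$
which is (4.3). ■

The rounding error $\delta$ appears on both sides of the last inequality and cancels. This is why a finite grid gives an exact result even when the phases do not lie on it.

## 5. Real- and Complex-Valued Optimization Problems

### 5.1. Recovery of a Rank-1 Solution

**Lemma 3.** *Let $\mathcal D=\mathbb C$, and assume (C1)–(C3). The phases can be represented by real numbers, which change sign when an arc is reversed, such that*

*i) $|\sum_{e\in\mathcal O}\varphi_e|\le\pi/2$ for every circuit $\mathcal O$;*

*ii) $|\varphi_e-\varphi_{e'}|\le\pi$ whenever $e$ and $e'$ have the same tail and the same head.*

*Proof:* See the appendix. ■

**Lemma 4.** *Let $\mathcal D=\mathbb C$, and assume (C1)–(C3). If $(\mathbf y,\mathbf z)=l(X)$ satisfies (2.3) and (4.3), then $(\mathbf y,\mathbf z)\in\mathcal P$.*

*Proof:* Use the phases of Lemma 3. On the vertices with $y_i>0$, give each arc $e$ the length $\beta_e-\varphi_e$. By (4.3) and Part (i) of Lemma 3, no circuit has negative length.

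The only other simple directed cycles consist of an arc $e$ from $i$ to $j$ and the reverse of an arc $e'$ from $i$ to $j$. Put $\xi=X_{ij}/\sqrt{y_iy_j}$, so that $|\xi|\le1$. On the unit sphere of $\mathbb C\times\mathbb R$, the point $(\xi,\sqrt{1-|\xi|^2})$ is at distance $\beta_e$ from $(\exp(-\mathrm i\varphi_e),0)$, and likewise for $e'$. The triangle inequality and Part (ii) of Lemma 3 give $|\varphi_e-\varphi_{e'}|\le\beta_e+\beta_{e'}$. These cycles therefore have nonnegative length as well.

Let $\theta_i$ be the least length of a walk starting at $i$, with the empty walk allowed. It is finite, and $\theta_i\le\beta_e-\varphi_e+\theta_j$ for every arc $e$ from $i$ to $j$. Applying this also to the reverse arc yields
$$|\varphi_e+\theta_i-\theta_j|\le\beta_e\le\pi.$$
Set $x_i=\sqrt{y_i}\exp(\mathrm i\theta_i)$, with $x_i=0$ if $y_i=0$. Then
$$\mathrm{Re}\{c_ex_ix_j^H\}=-\sqrt{y_iy_j}\cos(\varphi_e+\theta_i-\theta_j)\le-\sqrt{y_iy_j}\cos\beta_e=z_e$$
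whenever $y_iy_j>0$. If $y_iy_j=0$, both $\mathrm{Re}\{c_ex_ix_j^H\}$ and $z_e$ vanish. ■

### 5.2. Equivalence of SDP and SOCP Relaxations

**Theorem 4.** *In both cases $\mathcal D=\mathbb R$ and $\mathcal D=\mathbb C$, some SOCP relaxation is equivalent to the SDP relaxation if and only if (C2) holds. More precisely:*

*i) If (C2) holds, the layered relaxation is equivalent to the SDP relaxation in each case of Theorem 3.*

*ii) If (C2) fails, then for every SOCP relaxation $\mathcal K$ there is an admissible linear objective that has minimum 0 over $\mathcal P$ and $\mathcal P_{\rm SDP}$, but takes a negative value on $\mathcal K$.*

*Proof of Part (i):* The set $\mathcal P_{\rm SDP}$ and the layered relaxation $\mathcal K$ do not depend on $\mathcal D$, so assume $\mathcal D=\mathbb C$. Convexity gives $\mathcal P_{\rm SDP}\subseteq\mathcal K^\uparrow$. For the reverse inclusion, let $g=\sum a_iy_i+\sum b_ez_e$ be nonnegative on $\mathcal P_{\rm SDP}$, so that all $b_e\ge0$. It suffices to show that $g\ge0$ on $\mathcal K$.

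The value $g(l(X))$ depends on the coefficients $b_e$ only through the sum $\sum b_ec_e$ on each edge. By Carathéodory's theorem, each such sum is a nonnegative combination of at most two weights that are linearly independent over $\mathbb R$. Rewrite $g$ accordingly, which does not change it on the range of $l$. Discard the unused weights and any edges left without weights.

The remaining weighted graph satisfies (C1) and (C2) and has no two-sided edge. By Theorem 3, every $(\mathbf y,\mathbf z)\in\mathcal K$ satisfies its cycle inequalities. Lemma 4, applied to this graph, gives a vector $\mathbf x$ with
$$g(\mathbf y,\mathbf z)\ge g(l(\mathbf x\mathbf x^H))\ge0.$$

*Proof of Part (ii):* Let $\mathrm{Re}\{\Pi(\mathcal O)\}<0$. Single out an arc $e^*$ of $\mathcal O$, and let $\mathcal E$ be the path formed by the other edges. Choose $\mathbf x\in\mathcal D^n$, of modulus 1 on $\mathcal O$ and zero elsewhere, such that $-c_ex_ix_j^H=1$ on every arc of $\mathcal O$ other than $e^*$. Multiplying around the circuit shows that this expression equals $\Pi(\mathcal O)$ on $e^*$.

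The point $\mathbf p=l(X(\mathbf x,\mathcal E,1))$ has $z_e=-1$ on the arcs of the path and $z_{e^*}=0$. Suppose that a matrix $X\succeq0$ witnesses $\mathbf p\in\mathcal P_{\rm SDP}$. Its diagonal equals 1 on $\mathcal O$, so $\mathrm{Re}\{c_eX_{ij}\}\le-1$ forces $X_{ij}=x_ix_j^H$ along the path. The Gram vectors of $X$ along the path are then parallel, and $X$ agrees with $\mathbf x\mathbf x^H$ on all vertices of $\mathcal O$. On $e^*$, this gives
$$\mathrm{Re}\{c_{e^*}X_{ij}\}=-\mathrm{Re}\{\Pi(\mathcal O)\}>0=z_{e^*},$$
which is a contradiction. Hence $\mathbf p\notin\mathcal P_{\rm SDP}$.

Take a linear $g$ that is nonnegative on $\mathcal P_{\rm SDP}$ and negative at $\mathbf p$. By Theorem 1 with $d=2$, some rescaling of $g$ takes a negative value on $\mathcal K$. Since $\mathcal P_{\rm SDP}$ is scale invariant, this rescaling is nonnegative on $\mathcal P_{\rm SDP}$. It is therefore admissible, and its minimum over $\mathcal P$ and $\mathcal P_{\rm SDP}$ is attained at the origin. ■

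### 5.3. Existence of an Exact SOCP Relaxation

**Theorem 5.** *In both cases $\mathcal D=\mathbb R$ and $\mathcal D=\mathbb C$, some SOCP relaxation is exact on $\mathcal G$ if and only if (C1), (C2) and (C3) hold. One may then use the ordinary relaxation if $\mathcal D=\mathbb R$, and the layered relaxation in any case of Theorem 3 if $\mathcal D=\mathbb C$.*

*Proof:* Assume the three conditions. If $\mathcal D=\mathbb C$, exactness follows from Theorem 3, Lemma 4 and Lemma 1. If $\mathcal D=\mathbb R$, all gains are $\pm1$, so (C2) makes them equal to 1 and [17, Theorem 2] applies.

Conversely, let $\mathcal K$ be an SOCP relaxation that is exact on $\mathcal G$. Part (ii) of Theorem 4 gives (C2). Moreover, $\mathcal P=\mathcal K^\uparrow$ is convex, so $\mathcal P=\mathcal P_{\rm SDP}$.

In particular, $l(I)\in\mathcal P$. Hence there is $\mathbf x\in\mathcal D^n$ with all $|x_i|=1$ and $\mathrm{Re}\{c_ex_ix_j^H\}\le0$ on every arc. This is (C1).

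Finally, suppose that a cycle has two two-sided edges. Form a circuit $\mathcal O$ on it that uses a member of an opposite pair on each of these two edges. Replacing one of these weights with its negative reverses the sign of the gain. Thus (C2) forces $\Pi(\mathcal O)=\pm\mathrm i$.

Deleting the two edges leaves two paths, either of which may be a single vertex. Choose vectors $\mathbf x'$ and $\mathbf x''$ supported on these paths, with entries of modulus 1 and with $z_e=-1$ on the arcs of the respective path. Put $X=\mathbf x'\mathbf x'^H+\mathbf x''\mathbf x''^H$, which vanishes on the two deleted edges.

Since $l(X)\in\mathcal P$, there is a vector $\mathbf x$ of modulus 1 on $\mathcal O$ for which $-c_ex_ix_j^H$ equals 1 on the paths and is purely imaginary on the two deleted edges. The product of these numbers is $\Pi(\mathcal O)$, which is therefore real. This contradiction proves (C3). ■

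**Remark 2.** The ordinary SOCP relaxation allows $y_i=1$ and $z_e=-1$ all along any given circuit. It can therefore be exact on $\mathcal G$ only if every gain equals 1. Theorem 5 shows that auxiliary variables enlarge the allowed gains from this single point to a closed half-circle, and no further.

## 6. Application in Power Systems

Let $x_i$ be the complex voltage at node $i$. Let line $(i,j)$ have nonzero admittance $g_{ij}+b_{ij}\mathrm i$, with $g_{ij}\ge0\ge b_{ij}$. Its impedance angle is $\omega_{ij}=\measuredangle(g_{ij}-b_{ij}\mathrm i)\in[0,\pi/2]$. As computed in [17, Section 6], each line quantity below is a linear function of $\mathbf y$ plus one weighted cross term.

| Quantity | Weights before normalization | Phases |
|---|---|---|
| Active flows at the two ends | $-g_{ij}\pm b_{ij}\mathrm i$ | $\pm\omega_{ij}$ |
| Squared current magnitude | a negative number | $0$ |
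| Reactive flows at the two ends | $b_{ij}\pm g_{ij}\mathrm i$ | $\pm(\pi/2-\omega_{ij})$ |

**Corollary 2.** *Consider the problems whose functions are arbitrary in the voltage magnitudes and nondecreasing in the active flows and current magnitudes.*

*i) One SOCP relaxation is exact for all these problems if and only if the impedance angles add up to at most $\pi/2$ on every cycle.*

*ii) Suppose that the functions may also depend on the reactive flows in a nondecreasing way. If the network has a cycle, then no SOCP relaxation is exact for this class or equivalent on it to the SDP relaxation.*

*Proof:* In Part (i), the angle condition gives (C2), and (C1) always holds. A line is two-sided only if $\omega_{ij}=\pi/2$, so (C3) holds as well.

Conversely, suppose that the angles on a cycle add up to more than $\pi/2$. Each is at most $\pi/2$, so some partial sum lies in $(\pi/2,\pi]$. Choosing phase 0 on the remaining lines violates (C2).

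In Part (ii), every line has phase 0 and a phase in $[\pi/4,\pi/2]$. A cycle has at least three lines, so the same argument violates (C2). Theorems 4 and 5 complete the proof. ■

Part (i) applies to sufficiently resistive meshed networks, without phase shifters. As in [17], the monotonicity assumption excludes lower bounds on flows.

## 7. Examples

**Example 1:** Let $\mathcal D=\mathbb C$, and let $\mathcal G$ be complete, with all arc phases in $[-\pi/(4n),\pi/(4n)]$. There is no sparsity for a chordal decomposition to exploit. By Remark 2, the ordinary SOCP relaxation is inexact for generic phases. However, (C1)–(C3) hold with $\eta=\pi/4$. The layered relaxation with $q=8n$ is therefore exact and has $O(kn^4)$ variables and constraints.

**Example 2:** Part (v) of [17, Theorem 10] asserts that the expanded SOCP is exact when the cycles are edge-disjoint and each edge has imaginary weights of a single sign. This assertion fails for some even cycles.

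Take the 4-cycle with $c_{12}=c_{23}=c_{34}=c_{14}=\mathrm i$, whose gain is $-1$. Minimize $\sum_ez_e$ subject to $|x_i|=1$. The minimum exceeds $-4$, since the value $-4$ would require gain 1.

In the notation of [17], the expanded SOCP minimizes $\sum_{(i,j)\in\mathcal G,\,i<j}(V_{ij}-V_{ji})$ subject to
$$U_{ii},W_{ii}\ge0,\quad U_{ii}+W_{ii}=1,\quad W_{44}=0,\quad V_{ij}^2\le U_{ii}W_{jj},\quad V_{ji}^2\le U_{jj}W_{ii}.$$
It attains $-4$ at the point
$$U_{22}=U_{44}=W_{11}=W_{33}=1,\qquad V_{21}=V_{43}=V_{41}=1,\qquad V_{23}=-1,$$
with all other variables equal to zero. The reason is that the auxiliary graph used in that proof has two disjoint cycles when the original cycle is even, and the constraint $W_{44}=0$ breaks only one of them.

By Theorem 4, no other SOCP relaxation is exact on this graph either. The example does not contradict the exactness of the SDP relaxation asserted in the same theorem.

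**Example 3:** Let $\mathcal D=\mathbb C$, and let $\mathcal G$ be a triangle with the weight set $\{\mathrm i,-\mathrm i\}$ on every edge. All gains are $\pm\mathrm i$, so (C1) and (C2) hold while (C3) fails. The SDP relaxation is equivalent to an SOCP relaxation, but neither is exact on $\mathcal G$.

## 8. Conclusions

Among relaxations that depend only on the generalized weighted graph, second-order cones can replace the semidefinite constraint precisely when no circuit phase exceeds $\pi/2$ in absolute value. Two further conditions on the weight sets characterize exactness. On every graph, the limit of scale-invariant SOCP relaxations is generated by rank-1 matrices with some off-diagonal entries deleted.

Two questions are left open. The layered relaxation may be exponentially large when the circuit phases approach $\pi/2$ and the arc phases lie on no coarse grid, and we do not know whether this can be avoided. It also remains to determine how much more an SOCP can achieve when it uses bounds on the magnitudes.

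## 9. Appendix

### 9.1. Proof of Lemma 2

The proof combines the factorization argument of [11] with evaluation over a real closed field, as in [16]. The use of Hahn series and of bases with distinct leading exponents is taken from [7, Section 2].

*Step 1: Duality.* Restrict $\mathbf w$ in (2.2) to the affine hull of its feasible set, so that this set has an interior point $\mathbf w^0$. Suppose that $L_\nu(\mathbf w^0)\mathbf v=0$. The affine function $\mathbf v^TL_\nu(\mathbf w)\mathbf v$ is nonnegative on the feasible set and vanishes at an interior point, so it vanishes identically. Hence $L_\nu(\mathbf w)\mathbf v=0$ for all feasible $\mathbf w$, and thus for all $\mathbf w$.

After removing these common kernels, every $L_\nu(\mathbf w^0)$ is positive definite. Append the constant $1\times1$ block $[1]$. By semidefinite duality [4], every affine function that is nonnegative on the feasible set now has the form $\sum_\nu\mathrm{trace}\{M_\nu L_\nu(\mathbf w)\}$ with all $M_\nu\succeq0$.

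Put $\mathbf p=l(\mathbf x\mathbf x^H)$, and let $\mathbf r^{-1}$ denote the entrywise inverse. We have $\mathbf r\cdot\mathbf p\in\mathcal K$ for every $\mathbf r>0$. Together with (3.1), this shows that for every $\mathbf r>0$ there exist $\mathbf w$ and $M_\nu\succeq0$ such that
$$L_\nu(\mathbf w)\succeq0\quad\forall\nu,\qquad\rho(\mathbf w)=\mathbf r\cdot\mathbf p,\tag{9.1}$$
$$g\big(\mathbf r^{-1}\cdot\rho(\mathbf w')\big)=\sum_\nu\mathrm{trace}\{M_\nu L_\nu(\mathbf w')\}\quad\forall\mathbf w'.\tag{9.2}$$

*Step 2: Transfer.* Order $\mathbb Q^n$ lexicographically. Let $\mathbb F$ be the field of Hahn series $\sum_\alpha b_\alpha\varepsilon^\alpha$ with real coefficients and well-ordered support in $\mathbb Q^n$. The leading term of a nonzero series is the one with the smallest exponent, and its coefficient determines the sign of the series.

We use two standard facts (see [6, 7]). The field $\mathbb F$ is real closed. By Tarski's principle, a first-order statement about ordered fields, with real parameters, holds in $\mathbb F$ if it holds in $\mathbb R$.

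The conclusion of Step 1 is such a statement. Apply it in $\mathbb F$ with $r_i=\varepsilon^{\mathbf e_i}$, where $\mathbf e_i$ is the $i$th unit vector, and fix the resulting $\mathbf w$ and $M_\nu$. For a real vector $\mathbf u>0$, the map
$$\sigma_{\mathbf u}\Big(\sum_\alpha b_\alpha\varepsilon^\alpha\Big)=\sum_\alpha b_\alpha\mathbf u^\alpha\varepsilon^\alpha$$
is a ring homomorphism that fixes $\mathbb R$ and sends $r_i$ to $u_ir_i$. Substitute $\mathbf w'=\sigma_{\mathbf u}(\mathbf w)$ into (9.2). Since $\rho$ and $L_\nu$ have real coefficients, (9.1) gives
$$Q(\mathbf u)=\sum_\nu\mathrm{trace}\{M_\nu\,\sigma_{\mathbf u}(L_\nu(\mathbf w))\}.$$

Over a real closed field, a positive semidefinite matrix is a sum of matrices $\mathbf v\mathbf v^T$. Applying this to $M_\nu$ and $L_\nu(\mathbf w)$ expresses $Q(\mathbf u)$ as a finite sum of squares of elements
$$\Psi(\mathbf u)=\sum_{t=1}^{d'}a_t\,\sigma_{\mathbf u}(b_t),\qquad d'\le d,$$
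where $a_t,b_t\in\mathbb F$ do not depend on $\mathbf u$.

*Step 3: Constant terms.* Fix one $\Psi$. The real span of the $b_t$ has a basis with pairwise distinct leading exponents. Indeed, series with distinct leading exponents are linearly independent, so only finitely many leading exponents occur in the span. One series for each of them spans the space, by successive cancellation of leading terms.

Since $\sigma_{\mathbf u}$ is $\mathbb R$-linear, we may assume that the $b_t$ have distinct leading exponents $\alpha_t$. Discard the terms with $a_t=0$, and discard $\Psi$ if none remain. Let $\kappa_t\varepsilon^{\mu_t}$ be the leading term of $a_tb_t$. The leading term of $a_t\sigma_{\mathbf u}(b_t)$ is then $\kappa_t\mathbf u^{\alpha_t}\varepsilon^{\mu_t}$.

Let $\mu=\min_t\mu_t$. The coefficient of $\varepsilon^\mu$ in $\Psi(\mathbf u)$ is $\sum_{\mu_t=\mu}\kappa_t\mathbf u^{\alpha_t}$. It is nonzero for some $\mathbf u$, because the $\alpha_t$ are distinct. If $\mu<0$, then for this $\mathbf u$ the square $\Psi(\mathbf u)^2$ exceeds every real number. This contradicts $\Psi(\mathbf u)^2\le Q(\mathbf u)$.

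Hence $\Psi(\mathbf u)$ has no negative exponents, and its constant term is
$$\psi(\mathbf u)=\sum_{\mu_t=0}\kappa_t\mathbf u^{\alpha_t},$$
which has at most $d$ monomials. Taking constant terms in $Q=\sum\Psi^2$ gives $Q=\sum\psi^2$. ■

### 9.2. Proof of Lemma 3

An *exchange* replaces a segment of a path with a different segment that has the same ends and whose interior avoids the path. The two segments form a cycle.

Any two paths $P,P'$ with the same ends are connected by a sequence of exchanges. To see this, follow $P'$ from the end of their common initial segment until it first meets $P$ again, and reroute $P$ along this piece. The common initial segment becomes longer, so the process ends at $P'$.

*Step 1: Weight sets of the form $\{c,-c\}$.* We add a third weight to each such edge in turn, preserving (C1)–(C3). If the edge is a bridge, add $\mathrm ic$.

Otherwise, (C2) forces every circuit through the edge to have gain $\pm\mathrm i$. The weights of any other edge of such a circuit thus agree up to sign, and by (C3) they are all equal. Fix the weight $c$ and its direction. Each cycle through the edge then has a well-defined gain $\pm\mathrm i$.

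An exchange on the rest of the cycle multiplies this gain by the gain of a circuit, which cannot be $-1$. Therefore all these cycles have the same gain $\kappa\in\{\mathrm i,-\mathrm i\}$. Add the weight $c/\kappa$. Every new circuit has gain 1, the weight set remains sign definite, and no new edge becomes two-sided.

*Step 2: Filling in the weight sets.* Add to each weight set all numbers of modulus 1 in its conic hull. By (C1) and Step 1, each set becomes an interval of the unit circle of length at most $\pi$. Condition (C2) persists, because $\mathrm{Re}\{\Pi(\mathcal O)\}$ is $\mathbb R$-linear in the weight of each edge.

*Step 3: One weight per edge.* Select one weight on each edge. We choose real phases for these weights one edge at a time, keeping all cycle sums in $[-\pi/2,\pi/2]$.

If the new edge closes no cycle, take any representative of its phase. Otherwise, choose the representative so that one cycle through the edge has its sum in $[-\pi/2,\pi/2]$, which (C2) allows.

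An exchange on the rest of this cycle changes its sum by the sum of a cycle made of earlier edges. The new sum thus lies in $[-\pi,\pi]$. Its cosine is nonnegative by (C2), so it lies in $[-\pi/2,\pi/2]$. Repeated exchanges reach every cycle closed by the new edge.

*Step 4: All weights.* Represent each interval of Step 2 by a real interval of the same length that contains the phase chosen in Step 3. This gives Part (ii). As the phases vary over these intervals, the sum around a cycle varies continuously and keeps a nonnegative cosine. It therefore stays in $[-\pi/2,\pi/2]$, which gives Part (i). ■
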